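# Convexification of Dynamic Stochastic Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary nonanticipative policies whose outcome stream dominates a finite-valued benchmark process, on a probability space that cannot be enlarged. For independent finite-valued noise and an independent benchmark we determine the closed convex hull of the first order dominance set. Its description involves a mutual information bounded by the entropy of the noise. For any standard nonatomic ergodic space and any β-mixing benchmark we prove that every randomized nonanticipative copy of the benchmark is a limit of exact nonrandomized copies if and only if the entropy of the space is at least the entropy rate of the benchmark. The same inequality decides whether the nonanticipative form of second order dominance convexifies that of first order dominance.

*Keywords:* Stochastic Dominance, Convexity, Nonanticipativity, Entropy.

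## 1 Stochastic Ordering of Streams

Dominance relations compare random outcomes by the unanimous verdict of a class of utility functions [13]. In a dynamic model the outcome is a stream $X=(X_t)$ of integrable random variables. It *dominates* a stream $Y$ *in the first order*, written $X\succeq_{(1)}Y$, if

$$\mathbb E\,u(X_1,\dots,X_n)\ge \mathbb E\,u(Y_1,\dots,Y_n)$$

for all $n$ and all bounded nondecreasing Borel functions $u$. Using nondecreasing concave Lipschitz functions instead, we obtain the *second order* relation $X\succeq_{(2)}Y$.

Second order constraints are convex, and dynamic optimization models rely on them [7, 12]. For a single outcome, Dentcheva and Ruszczyński [6] proved that the second order constraint describes the closed convex hull of the first order one, provided that the probability space is nonatomic or uniform and finite (see also [18]). They stressed that an optimization problem comes with its own probability space, so that the couplings of Strassen [20] need not be available.

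We ask how rich the space must be when the constraint concerns the whole stream and decisions are stationary and nonanticipative. Absence of atoms is no longer sufficient, and its role is taken by entropy. Our benchmarks are stationary and finite-valued throughout.

For independent finite-valued noise and an independent benchmark, Theorem 1 gives the closed convex hull for every positive entropy of the noise. Theorem 2 applies it to linear costs with positive prices depending on the current noise. The total error of the second order relaxation is bounded in the horizon if the noise has more entropy than the benchmark, and grows linearly if it has less.

Theorems 3 and 4 concern general ergodic spaces and β-mixing benchmarks. They show that randomization can be eliminated, keeping both nonanticipativity and the exact law of the benchmark, precisely when the space has at least the entropy of the benchmark. Below this threshold we describe the hull only in the independent case.

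Without nonanticipativity, Theorem 3 is essentially the form of the Sinai–Ornstein theory due to Burton and Rothstein [3, 2]. The existence of *one* nonanticipative copy goes back to Sinai [19] for independent processes and to [15, 16] for Markov chains. An objective function, however, depends on the joint law of the copy and the noise, and the new point is that this law can be prescribed approximately as well. Beiglböck and Lacker [1] proved a density theorem of this kind for a finite horizon and nonatomic information, where no entropy condition arises. Related results are the monotone factors of [17], which are allowed to anticipate, and the use of entropy as a resource in repeated games [10].

We use the following notation. The space $(\Omega,\mathcal F,\mathbb P)$ is standard and nonatomic. The time shift $T:\Omega\to\Omega$ is invertible, measure preserving and ergodic. The σ-algebras $\mathcal F_t=T^{-t}\mathcal F_0$ increase with $t$ and generate $\mathcal F$. The case $\mathcal F_0=\mathcal F$ of *full information* is allowed. A *policy* is an element $X$ of $\mathcal L_1(\Omega,\mathcal F_0,\mathbb P)$, and its stream is $X_t=X\circ T^t$. We write $X_s^t=(X_s,\dots,X_t)$.

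The symbols $H$ and $I$ denote entropy and mutual information, and $h(Z)$ is the entropy rate of a stationary process $Z$. The Kolmogorov–Sinai entropy $h(T)\in[0,\infty]$ is the supremum of $h(X)$ over finite-valued policies. For jointly stationary finite-valued processes we have Pinsker's formula

$$h(\xi,Z)=h(\xi)+h(Z|\xi),\qquad h(Z|\xi)=H\big(Z_0\,\big|\,Z_{<0},(\xi_t)_{t\in\mathbb Z}\big).\tag{1}$$

By time reversal, $Z_{<0}$ may be replaced here by $Z_{>0}$. See [4, 8] for this and the other standard facts about entropy that we use.

## 2 Sets Defined by Dynamic Dominance Constraints

The benchmark $Y$ is a stationary process whose values form a finite set $S\subset\mathbb R$ with largest element $M$. Only its law matters. Put

$$A_{(i)}(Y)=\{X\in\mathcal L_1(\Omega,\mathcal F_0,\mathbb P): X\succeq_{(i)}Y\},\qquad i=1,2.$$

Consider probability measures on $\Omega\times S^{\mathbb Z}$ with first marginal $\mathbb P$, and call the second coordinate $Z$. We use the weakest topology in which $\mathbb E[g\,f(Z)]$ is continuous for all integrable $g$ on $\Omega$ and all $f$ depending on finitely many coordinates. These measures form a compact metrizable convex set.

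Such a measure is a *randomized stream* if it is invariant under the joint action of $T$ and the shift. A randomized stream is a *copy* of $Y$ if $Z$ has the law of $Y$. It is *nonanticipative* if $\mathbb E[f(Z_{\le0})|\mathcal F]$ is $\mathcal F_0$-measurable for all bounded $f$. Equivalently, for all $g$, $k$ and $f$,

$$\mathbb E\big[(g-\mathbb E[g|\mathcal F_0])\,f(Z_{-k}^0)\big]=0.$$

Each of these properties defines a closed convex set. An $S$-valued policy $X$ is identified with the nonanticipative stream $Z_t=X_t$.

**Lemma 1** *A policy $X$ belongs to $A_{(1)}(Y)$ if and only if $Z_0\le X$ for some copy $Z$ of $Y$. It belongs to $A_{(2)}(Y)$ if and only if $\mathbb E[Z_0|\mathcal F]\le X$ for some copy $Z$ of $Y$.*

**Proof.** Sufficiency follows from monotonicity and Jensen's inequality. Conversely, Strassen's theorems [20, 13] couple $X_1^n$ with a vector $Z_1^n$ distributed as $Y_1^n$ so that $Z_1^n\le X_1^n$, or respectively $\mathbb E[Z_1^n|X_1^n]\le X_1^n$. Take $Z_1^n$ conditionally independent of $\mathcal F$ given $X_1^n$, and extend it to a process with the law of $Y$. The shifts of this measure by $1,\dots,n$ satisfy the required inequality at time 0, which is a closed convex condition. Every limit point of their averages, as $n\to\infty$, is invariant. □

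The copies in Lemma 1 may depend on the future. Forbidding this gives the nonanticipative forms of the two constraints:

$$\begin{aligned}B_{(1)}(Y)&=\{X: Z_0\le X\text{ for some nonanticipative copy }Z\text{ of }Y\},\\ B_{(2)}(Y)&=\{X: \mathbb E[Z_0|\mathcal F]\le X\text{ for some nonanticipative copy }Z\text{ of }Y\}.\end{aligned}$$

Here $X$ ranges over policies. We have $B_{(i)}(Y)\subseteq A_{(i)}(Y)$, with equality under full information. The set $B_{(2)}(Y)$ is convex, and it is closed by compactness. All four sets are stable under adding nonnegative policies.

A randomized stream $(Z,V)$ with values in $S^2$ is an *admissible pair* if $Z$ is nonanticipative, $V$ is a copy of $Y$, and $V_0\le Z_0$.

**Lemma 2** *If $X\in\overline{\rm conv}\,A_{(1)}(Y)$, then $\mathbb E[Z_0|\mathcal F]\le X$ for some admissible pair. This pair is a limit of mixtures of admissible pairs whose first components are policies. If also $\mathbb EX=\mathbb EY_0$, then $X\in B_{(2)}(Y)$.*

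**Proof.** For $X\in A_{(1)}(Y)$, round $X$ down to $S$ to obtain $Z$, and take $V$ from Lemma 1. Convex combinations are handled by mixing and limits by compactness. If the means agree, then $\mathbb EZ_0\le\mathbb EV_0$, and so $Z=V$. □

**Lemma 3** *If $h(T)<h(Y)$, then $\inf\{\mathbb EX:X\in A_{(1)}(Y)\}>\mathbb EY_0$.*

**Proof.** For the pair just associated with $X\in A_{(1)}(Y)$ we have $h(Y)\le h(Z)+H(V_0|Z_0)$ and $h(Z)\le h(T)$. By Fano's inequality, $\mathbb P[V_0\ne Z_0]$ is bounded away from zero. Hence so is $\mathbb E[Z_0-V_0]\le\mathbb EX-\mathbb EY_0$. □

**Example 1** Let $\Omega$ describe independent tosses of a coin with probabilities $1/3$ and $2/3$, and let the $Y_t$ be independent fair signs. The constant 0 belongs to $B_{(2)}(Y)$. By Lemma 3 it is not in $\overline{\rm conv}\,A_{(1)}(Y)$, although the space is nonatomic.

To turn rules defined on blocks of time into policies we need an approximate clock.

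**Lemma 4** *For every $N$ and $\eta>0$ there is an $\mathcal F_0$-measurable $\kappa:\Omega\to\mathbb Z/N\mathbb Z$ with $\mathbb P[\kappa_1\ne\kappa_0+1]\le\eta$.*

**Proof.** The level, modulo $N$, in a sufficiently high Rokhlin tower with a small remainder has this property with $\eta/3$. Change it on an event of probability at most $\eta/3$ to make it $\mathcal F_t$-measurable for some $t$, and compose with $T^{-t}$. □

## 3 Convexification on Scenario Trees

In this section $\Omega$ is the space of trajectories of independent, identically distributed, nonconstant finite-valued variables $\xi_t$, and $\mathcal F_0=\sigma(\xi_{\le0})$. Thus $h(T)=H(\xi_0)>0$. The $Y_t$ are independent with law $q$. We write $p(w)$ and $q(v)$ for the probabilities of finite words of the noise and of the benchmark.

**Theorem 1** *Under these assumptions, a policy $X$ belongs to $\overline{\rm conv}\,A_{(1)}(Y)$ if and only if $\mathbb E[Z_0|\mathcal F]\le X$ for some admissible pair $(Z,V)$ such that*

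$$I(Z_1^m;V_1^m)\le m\,h(T),\qquad m=1,2,\dots\tag{2}$$

**Proof.** Suppose that $Z$ is a policy. Since the $V_t$ are independent,

$$n\,I(Z_1^m;V_1^m)\le I(Z_1^{nm};V_1^{nm})\le H(Z_1^{nm}).$$

Dividing by $n$ and letting $n\to\infty$ gives (2). With the law of $V$ fixed, the left side of (2) is continuous and convex in the joint law. Necessity therefore follows from Lemma 2.

For sufficiency we show that $\mathbb E[Z_0|\mathcal F]$ lies in the weak closure of ${\rm conv}\,A_{(1)}(Y)$, which equals its norm closure. Giving a small weight to a pair with $Z\equiv M$, we may assume that all inequalities (2) are strict. The construction is a tree version of soft covering [22, 5], with a stopping rule that makes dominance exact.

*Step 1: random rules.* Fix $m$ and $\varepsilon\in(0,1/3)$. A *rule* is a map from noise words of length $m$ to $S^m$ whose $t$th coordinate depends only on the first $t$ letters. By nonanticipativity, $(\xi_1^t,Z_1^t)$ is independent of later noise. Sampling the coordinates successively, we obtain a random rule $\psi$, independent of the noise, such that $(\xi_1^m,\psi(\xi_1^m))$ has the law of $(\xi_1^m,Z_1^m)$. Put

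$$k(z,v)=\mathbb P[V_1^m=v\,|\,Z_1^m=z]/q(v).$$

Then $k$ is bounded by a constant $C$, it vanishes unless $v\le z$, and $\mathbb E\,k(Z_1^m,v)=1$ for every $v$.

Consider independent triples $(w_i,z_i,v_i)$ in which $(w_i,z_i)$ has the law of $(\xi_1^m,Z_1^m)$ and $v_i$ is drawn with probabilities $q(v)k(z_i,v)$. The mean of $\log[p(w_i)k(z_i,v_i)]$ is $I(Z_1^m;V_1^m)-m\,h(T)<0$. By the strong law of large numbers there are $a>0$ and $b\ge1$ such that, with probability at least $1-\varepsilon^2$,

$$\prod_{i=1}^j p(w_i)k(z_i,v_i)\le be^{-aj}\quad\text{for all }j.\tag{3}$$

Let $G_j$ be the indicator that these inequalities hold up to index $j$, with $G_{-1}=G_0=1$. Let $g_j$ be its conditional expectation given $(w_i,z_i)_{i\le j}$. The sequence $g_j$ is nonincreasing. For a given $n$, let $\tau$ be the smaller of $n$ and the first $j$ with $g_j<1-\varepsilon$. Then $g_{\tau-1}\ge1-\varepsilon$, and Markov's inequality gives $\mathbb P[\tau<n]\le\varepsilon$.

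*Step 2: one epoch.* An *epoch* consists of $N=s+nm$ periods. Its noise is divided into a word $w_0$ of length $s$ and words $w_1,\dots,w_n$ of length $m$. Let $\pi_s=\max p(w_0)$, which tends to zero as $s\to\infty$. For large $s$ choose a set $D$ of initial words with probability between $2\varepsilon$ and $3\varepsilon$.

Attach an independent copy $\psi_u$ of $\psi$ to every node $u=(w_0,\dots,w_j)$, $j<n$, and put $z_{j+1}=\psi_u(w_{j+1})$. The outcome of the epoch is $M$ throughout if $w_0\in D$. Otherwise it is $M$ for $s$ periods, then $z_1,\dots,z_\tau$, and then $M$ again.

For fixed rules and fixed $v=(v_1,\dots,v_n)$ define, with expectation over the noise only,

$$L_j(v)=\mathbb E\Big[\mathbb 1_{\{w_0\notin D\}}\,G_{(j\wedge\tau)-1}\prod_{i=1}^{j\wedge\tau}k(z_i,v_i)\Big].$$

Thus $L_0\le1-2\varepsilon$, and $L_j$ depends only on $v_1,\dots,v_j$. Call the rules *good* if $L_n(v)\le1-\varepsilon$ for all $v$.

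A node of depth $j$ with $\tau\le j$ contributes equally to $L_j$ and $L_{j+1}$. A node $u$ with $w_0\notin D$ and $\tau>j$ contributes at least $c_u$ to $L_j$ and exactly $c_uF_u$ to $L_{j+1}$, where

$$c_u=p(u)\,G_j\prod_{i=1}^jk(z_i,v_i),\qquad F_u=\sum_wp(w)\,k(\psi_u(w),v_{j+1}).$$

Hence $L_{j+1}\le L_j+\sum_uc_u(F_u-1)$. Given the rules at smaller depths, the $F_u$ are independent, lie in $[0,C]$, and have mean 1. By (3), $c_u\le\pi_sbe^{-aj}$. If $L_j\le1$, then also $\sum_uc_u^2\le\pi_sbe^{-aj}$.

Put $\varepsilon_j=\varepsilon/((j+1)(j+2))$, so that $\sum_{j\ge0}\varepsilon_j=\varepsilon$. Apply Hoeffding's inequality at the first depth where $L_{j+1}(v)>L_j(v)+\varepsilon_j$ for some $v$. The probability that the rules are not good is at most

$$\sum_{j\ge0}|S|^{m(j+1)}\exp\Big(-\frac{2\varepsilon_j^2e^{aj}}{C^2b\,\pi_s}\Big).$$

We fix $s$, independently of $n$, so that this is below $\varepsilon$. If the rules are not good, we replace the whole outcome by $M$.

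*Step 3: exact dominance.* Fix good rules. Given a noise path with $w_0\notin D$, draw $v$ with probabilities

$$\frac{q(v)\,G_{\tau-1}}{g_{\tau-1}}\prod_{i=1}^\tau k(z_i,v_i).$$

These sum to one, and $v_i\le z_i$ for $i\le\tau$. The total mass assigned to $v$ is at most $q(v)L_n(v)/(1-\varepsilon)\le q(v)$. Assign the missing mass to the paths with $w_0\in D$. In this way the outcome of the epoch is coupled above a vector of $N$ independent variables with law $q$.

*Step 4: a stationary policy.* Take a clock modulo $N$ from Lemma 4. Call $t$ a *starting time* if $\kappa_{t-i}=-i$ for $0\le i<N$. Starting times are at least $N$ apart, and for small $\eta$ their density is at least $(1-\varepsilon)/N$. Run an epoch in the periods $t+1,\dots,t+N$ after each starting time $t$, and use the value $M$ elsewhere. For each choice of rules this defines a policy $X'$.

Whether $t$ is a starting time is known at time $t$, so the noise of an epoch is independent of everything before it. Going forward from time $1-N$, apply Step 3 in each new epoch and draw independently from $q$ in all other periods. This produces an independent sequence with law $q$ that lies below $X'_t$ for $t\ge1$. Thus $X'\in A_{(1)}(Y)$.

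When the rules are random, the pairs $(w_i,z_i)$ have the law of Step 1. The outcome contains all of $z_1,\dots,z_n$ with probability at least $1-5\varepsilon$. Therefore the averaged law of $(\xi_{-r}^0,X')$ is within $6\varepsilon+s/N+r/m$ of the law of $(\xi_{-r}^0,Z_0)$ in total variation. For each $r$ this can be made arbitrarily small by choosing $m$, $\varepsilon$, $s$ and $n$ in this order. The averages of $X'$ over the finitely many choices of rules are uniformly bounded elements of ${\rm conv}\,A_{(1)}(Y)$. They therefore approach $\mathbb E[Z_0|\mathcal F]$ weakly. □

For prices that depend on the current noise, optimization over the hull reduces to a finite convex program. Given a function $c\ge0$ and $R\in[0,\infty]$, let

$$\gamma(R)=\min\{\mathbb E[c(\xi_0)Z]:\ V\le Z,\ I(Z;V)\le R\}.$$

The minimum is over couplings of $\xi_0$ with $S$-valued variables $Z$ and $V$, where $V$ has law $q$. Let $v_i(L)$ be the infimum of $\mathbb E\sum_{t=1}^Lc(\xi_t)X_t$ over decisions $X_t=X_t(\xi_1^t)$ such that $X_1^L$ dominates $Y_1^L$ in order $i$.

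**Theorem 2** *Under the assumptions of Theorem 1, $v_2(L)=L\gamma(\infty)$ and*

$$\lim_{L\to\infty}\frac{v_1(L)}L=\inf_{X\in A_{(1)}(Y)}\mathbb E[c(\xi_0)X]=\gamma(h(T)).$$

*If $h(T)<H(q)$ and $c>0$, then $v_1(L)-v_2(L)$ grows linearly in $L$. If $h(T)>H(q)$, it is bounded.*

**Proof.** By Strassen's theorem, each period costs at least $\gamma(\infty)$ under the second order constraint. Take an optimal coupling for $\gamma(\infty)$ with $Z=V$, and repeat it independently. The decisions $X_t=\mathbb E[V_t|\xi_t]$ attain the bound.

The stationary formula follows from Theorem 1. One inequality uses (2) with $m=1$, and the other uses independent repetitions of an optimal triple. Concatenating the epochs built for these repetitions gives $\limsup v_1(L)/L\le\gamma(h(T))$.

Conversely, round feasible decisions down to $S$, obtaining $Z_1^L$, and couple them above a copy $V_1^L$ of $Y_1^L$. Then

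$$\sum_{t=1}^LI(Z_t;V_t)\le I(Z_1^L;V_1^L)\le H(\xi_1^L)=L\,h(T).$$

Averaging the laws of $(\xi_t,Z_t,V_t)$ over $t$ shows that $v_1(L)\ge L\gamma(h(T))$. If $c>0$, every minimizer for $\gamma(\infty)$ has $Z=V$, and so $I(Z;V)=H(q)$. This proves the statement on linear growth.

Suppose now that $3\delta=h(T)-H(q)>0$. We use a rounding procedure in the spirit of the interval algorithm [11]. Let $Q_w$ be the quantile function of $V$ given $\xi_0=w$ in the optimal coupling for $\gamma(\infty)$.

Given $X_1^t=x$, represent the noise histories that produce $x$ by consecutive intervals partitioning $(0,1]$, with lengths equal to their conditional probabilities. Let $\alpha(x)$ be the largest length. If $\alpha(x)$ exceeds a threshold $\eta$, put $X_{t+1}=M$. Otherwise put $X_{t+1}=Q_{\xi_{t+1}}(e)$, where $e$ is the right end of the interval of the actual history.

This rounding raises each $Q_w$ and changes it on at most $|S|$ intervals. Hence the conditional law $q'$ of $X_{t+1}$ given $x$ always dominates $q$, and successive coupling shows that the decisions are feasible. The law $q'$ is either a point mass or within $|S|\eta$ of $q$. The excess cost in period $t+1$ is at most a constant, depending on $\eta$, times $\mathbb E\,\alpha(X_1^t)$.

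Choose $\theta>0$ and then $\eta$ so small that $\sum_{y\in S}q'(y)^{1-\theta}\le e^{\theta(H(q)+\delta/2)}$ for all such $q'$. By induction,

$$\sum_x\mathbb P[X_1^t=x]^{1-\theta}\le e^{\theta t(H(q)+\delta/2)}.$$

So the words $x$ of probability below $e^{-t(H(q)+\delta)}$ have total probability at most $e^{-\theta\delta t/2}$. By Hoeffding's inequality, the noise histories of probability above $e^{-t(h(T)-\delta)}$ also have exponentially small total probability.

Now $\mathbb E\,\alpha(X_1^t)$ is the sum over $x$ of the probability of the likeliest history producing $x$. Outside the two exceptional classes this sum is at most $e^{t(H(q)+\delta)}e^{-t(h(T)-\delta)}=e^{-\delta t}$. The excess costs are therefore summable. □

In Example 1 the program with $c\equiv1$ shows that the infimum of the means of dominating policies is approximately $0.024$.

## 4 Convexification on General Spaces

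We return to the general setting of Section 1. The benchmark is *β-mixing* if the total variation distance between the law of $(Y_{\le0},Y_{>n})$ and the product of its two marginals tends to zero as $n\to\infty$. Independent processes, irreducible aperiodic finite Markov chains, and functions of the states of such chains have this property.

Under nonanticipativity the set $A_{(2)}(Y)$ can be too large, however much entropy is available.

**Example 2** Let $Y_t=4b_t+e_tb_{t+1}$, where the $b_t$ are fair bits, the $e_t$ are fair signs, and all are independent. Let the filtration be generated by independent noise that includes fair bits $\xi_t$. Taking $b=\xi$ in Lemma 1 shows that $X=4\xi_0$ belongs to $A_{(2)}(Y)$.

If $X$ were in $\overline{\rm conv}\,A_{(1)}(Y)$, Lemma 2 would give a nonanticipative copy with $\mathbb E[Z_0|\mathcal F]=X$. Then $\mathbb E[(Z_0-2)(\mathbb 1_{\{Z_0>2\}}-\xi_0)]=0$, which forces $\xi_t=\mathbb 1_{\{Z_t>2\}}$. But $Z_0$ is odd exactly when $Z_1>2$. Thus $Z_0$ reveals $\xi_1$, a contradiction.

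This is why we work with $B_{(2)}(Y)$. Following the pattern of Ornstein's theory [14], we first approximate a copy in law and in entropy, and then correct the approximation. Both steps must now be done without looking ahead.

In the first step, the noise of one block supplies the random numbers for the next. We borrow this device, and its analysis by backward decoding, from block-Markov coding [21]; see also [9].

**Lemma 5** *For every nonanticipative randomized stream $Z$ there are $S$-valued policies $X^k\to Z$ such that $\liminf h(X^k)\ge\min\{h(T),h(Z)\}$.*

**Proof.** *Step 1: reduction to finite memory.* Fix $\delta>0$. By martingale convergence there is a finite-valued policy $\xi$ with

$$h(Z|\xi)<H(Z_0|Z_{<0},\mathcal F)+\delta.$$

Using external random numbers, declare each time a restart independently with probability $\theta$. If the last restart up to time $t$ was at $t-j$, draw $Z'_t$ from the conditional law of $Z_t$ given $\mathcal F$ and $Z_{t-j}^{t-1}$, evaluated at the symbols already drawn. These conditional probabilities are $\mathcal F_t$-measurable, by nonanticipativity.

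Between restarts, $Z'$ has the same conditional law given $\mathcal F$ as $Z$. Hence $Z'\to Z$ as $\theta\to0$. Conditioning on $\mathcal F$ and on the restarts gives $h(Z'|\xi)\ge H(Z_0|Z_{<0},\mathcal F)$. Moreover, $h(\xi|Z')$ is upper semicontinuous in $Z'$, being an infimum of conditional entropies of finitely many coordinates. By (1), for small $\theta$,

$$h(Z')=h(\xi)-h(\xi|Z')+h(Z'|\xi)>h(Z)-2\delta.$$

The variable $Z'_0$ is measurable with respect to $\mathcal F_0$ and the random numbers up to time 0. Approximate it in probability by a function of finitely many finite-valued observations. This changes the stream little and, by Fano's inequality, changes its entropy rate little. It therefore suffices to treat streams of the form

$$Z_t=f(\xi_t,U_{t-r},\dots,U_t),\tag{4}$$

where $\xi$ is a finite-valued policy and the $U_t$ are finite-valued, identically distributed, and independent of each other and of $\mathcal F$. Such a randomized stream is ergodic, being a factor of the product of $T$ and a Bernoulli shift. Since $\xi$ may be refined freely, it is enough to reach the entropy $\min\{h(\xi),h(Z)\}$.

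*Step 2: recycling the noise.* Write (4) as $Z_1^m=\varphi(\xi_1^m,U_{1-r}^m)$. A *code* assigns to every word $w$ of length $m$ in the alphabet of $\xi$ a word $u(w)$. Choose these words independently with the law of $U_{1-r}^m$. Put

$$w^j=\xi_{jm+1}^{jm+m},\qquad z^j=\varphi\big(w^j,u(w^{j-1})\big).$$

For fixed $\omega$ and a random code, $z^j$ has the conditional law of $Z_{jm+1}^{jm+m}$ given $\mathcal F$. We claim that

$$H(w^0\,|\,z^0,w^1,z^1,\text{code})\le m\,(h(\xi)-h(Z))_++o(m).\tag{5}$$

Let $P(w|z)$ and $P(z|w)$ be the conditional probabilities of the pair $(\xi_1^m,Z_1^m)$. Put $a=h(\xi|Z)$ and $b=h(Z|\xi)$, so that $a-b=h(\xi)-h(Z)$. For $\varepsilon>0$, list all words $w$ such that

$$P(w|z^0)\ge e^{-m(a+\varepsilon)}\quad\text{and}\quad\varphi(w^1,u(w))=z^1.$$

This list is determined by the conditioning variables in (5). By the Shannon–McMillan theorem, with probability tending to one, it contains $w^0$ and $P(z^1|w^1)\le e^{-m(b-\varepsilon)}$.

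Condition on $\omega$, $u(w^{-1})$ and $u(w^0)$. At most $e^{m(a+\varepsilon)}$ words satisfy the first condition. Each of them other than $w^{-1}$ and $w^0$ satisfies the second with probability $P(z^1|w^1)$. By Markov's inequality, with probability tending to one, the list has at most $2+e^{m(a-b+3\varepsilon)}$ entries. The exceptional events contribute $o(m)$ to the entropy. Since $\varepsilon$ is arbitrary, (5) follows.

*Step 3: a stationary policy.* Take a clock modulo $m$ from Lemma 4, and add to it a uniformly chosen constant, the *phase*. Call the result $\kappa$. When $\kappa_0=i\in\{1,\dots,m\}$, let $X$ be the $i$th symbol of $z^0\circ T^{-i}$. By (4), $X$ is a policy for each code and phase. Formula (1), with time reversed, yields

$$h(X)\ge h(\xi)-h(\kappa)-H\big(\xi_0\,\big|\,\xi_1^{2m},X_{-m}^{2m},\kappa_0\big).\tag{6}$$

For fixed $m$, $h(\kappa)\le H(\kappa_1|\kappa_0)$ tends to zero with the error $\eta$ of the clock. By concavity, the average of the last entropy in (6) over phases is at most its value for a random unobserved phase. In that case $\kappa_0$ is uniform and independent of $\omega$, and the clock runs correctly on $[-m,2m]$ with probability at least $1-3m\eta$. For a fixed code, the upper limit of this average as $\eta\to0$ is therefore at most

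$$\frac1m\sum_{i=1}^mH(\xi_i\,|\,\xi_{i+1}^{2m},z^0,z^1)=\frac1mH(w^0\,|\,z^0,w^1,z^1).$$

Let $m\to\infty$, with $\eta$ decreasing sufficiently fast. By (5) and (6), the average of $h(X)$ over codes and phases is at least $\min\{h(\xi),h(Z)\}-o(1)$.

Any fixed window of time lies inside one block with probability tending to one. Hence the mixture of the streams $X$ over codes and phases converges to $Z$. Being ergodic, $Z$ is an extreme point of the compact convex set of randomized streams. The only probability measure whose barycenter is an extreme point is the point mass there. Consequently $X\to Z$ in probability with respect to the code and the phase. Since $0\le h(X)\le\log|S|$, we can choose codes and phases that satisfy both assertions of the lemma. □

A *simulation* of a law $\nu'$ from a law $\nu$ reads a sequence distributed as $\nu$ and emits a sequence distributed as $\nu'$. Its $t$th output may depend only on the first $t$ inputs and on independent random numbers. Let $D_\ell(\nu,\nu')$ be the least expected fraction of disagreements between input and output among the first $\ell$ symbols.

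This is the value of a finite linear program, so optimal simulations can be chosen measurably. Composing simulations shows that $D_\ell$ satisfies the triangle inequality. We write $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$, and $\mu_y$ for the law of $Y_{>0}$ given $Y_{\le0}=y$.

**Lemma 6** *(i) For laws $\nu,\nu'$ of finite or infinite $S$-valued sequences, some simulation reproduces its entire input with probability at least $1-2\|\nu-\nu'\|^{1/2}$. In particular, $D_\ell$ is uniformly continuous.*

*(ii) If $Y$ is β-mixing and $y,y'$ are independent samples of $Y_{\le0}$, then $\mathbb E\,D_\ell(\mu_y,\mu_{y'})\to0$ as $\ell\to\infty$.*

**Proof.** (i) Let $\theta=\|\nu-\nu'\|^{1/2}$, which we may assume positive. For a word $x$, let $\nu(x)$ be the probability of beginning with $x$. With probability $1-\theta$, start copying the input, and continue as long as the word $x$ read so far, including the current symbol, satisfies $(1-\theta)\nu(x)\le\nu'(x)$.

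Let $s(x)$ be the probability that the input begins with $x$ and all of $x$ is copied. Then $r(x)=\nu'(x)-s(x)\ge0$. Whenever the output so far is $x$ and the next symbol is not copied, emit $a$ with probability proportional to $r(xa)$. By induction on the length of $x$, this situation has probability $\nu'(x)-\sum_as(xa)=\sum_ar(xa)$, and the output has law $\nu'$.

Let $E$ be the event that the inequality fails at some time. Summing over the first words at which it fails gives $\nu'(E)\le(1-\theta)\nu(E)$. Thus $\theta\,\nu(E)\le\theta^2$, and copying fails with probability at most $2\theta$.

(ii) Let $\sigma_n$ be the product of the uniform law on $S^n$ and the law of $Y_{>n}$, and put $\sigma=\sum_{n\ge1}2^{-n}\sigma_n$. Let $\beta_n(y)$ be the total variation distance between the conditional law of $Y_{>n}$ given $y$ and its unconditional law. By β-mixing, $\beta_n(y)$ decreases to zero almost surely.

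If $\sigma(E)=0$, the projection of $E$ on the coordinates beyond $n$ is a finite union of null sets for the law of $Y_{>n}$. Hence $\mu_y(E)\le\beta_n(y)$ for all $n$, and so $\mu_y\ll\sigma$ for almost every $y$. Since $\mathcal L_1(\sigma)$ is separable, for every $\theta>0$ there is a set $G$ of pasts, of positive probability, on which all the laws $\mu_y$ are within $\theta^2$ of each other.

Two independent versions of $Y$ form an ergodic process, because $Y$ is mixing. Generate the output independently of the input until both updated pasts belong to $G$, which happens almost surely. From that time on, apply (i) to the two conditional laws of the future. This is a simulation of $\mu_{y'}$ from $\mu_y$. It gives $\limsup_\ell\mathbb E\,D_\ell(\mu_y,\mu_{y'})\le2\theta$. □

**Lemma 7** *Let $Y$ be β-mixing. Let $X^k$ be $S$-valued policies whose streams converge in distribution to $Y$, with $\liminf h(X^k)\ge h(Y)$. Then there are nonanticipative copies $Z^k$ of $Y$ such that $\mathbb P[Z_0^k\ne X^k]\to0$.*

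**Proof.** Fix $\varepsilon>0$. By Lemma 6(ii) and Fubini's theorem there are $\ell$ and a law $\rho$ on $S^\ell$ with

$$\mathbb E\,D_\ell(\mu_y,\rho)+\mathbb E\,D_\ell(\rho,\mu_y)<\varepsilon.$$

For $X=X^k$, let $\zeta$ and $\zeta^r$ be the conditional laws of $X_1^\ell$ given $X_{\le0}$ and given $X_{-r}^0$. Pinsker's inequality gives

$$2\big(\mathbb E\|\zeta-\zeta^r\|\big)^2\le H(X_1^\ell|X_{-r}^0)-\ell\,h(X).$$

As $k\to\infty$, the upper limit of the right side is at most $H(Y_1^\ell|Y_{-r}^0)-\ell\,h(Y)$, which tends to zero as $r\to\infty$. The same estimate applies to $Y$ itself. For fixed $r$, $\mathbb E\,D_\ell(\zeta^r,\rho)$ is a continuous function of the law of $X_{-r}^\ell$. Uniform continuity of $D_\ell$ now implies $\mathbb E\,D_\ell(\zeta,\rho)\to\mathbb E\,D_\ell(\mu_y,\rho)$. For large $k$, therefore,

$$\mathbb E\,D_\ell(\zeta,\rho)+\mathbb E\,D_\ell(\rho,\mu_y)<\varepsilon.\tag{7}$$

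Draw $Z_{\le0}$ with the law of $Y_{\le0}$, independently of $\mathcal F$, and continue in blocks of length $\ell$. In each block, apply an optimal simulation with fresh random numbers. Its input law is the conditional law of the block of $X$ given the past of $X$. Its output law is $\mu_y$, where $y$ is the past of $Z$.

The past of $Z$ is a function of the past of $X$ and of independent random numbers. Conditioning on both pasts therefore leaves the input law unchanged. It follows that $Z$ has the law of $Y$. By (7) and the triangle inequality, the expected fraction of disagreements in each block is below $\varepsilon$.

Every shift of this measure satisfies the equations of nonanticipativity. A limit point of the averages of the forward shifts is a nonanticipative copy with $\mathbb P[Z_0\ne X]\le\varepsilon$. □

We can now realize the couplings of Strassen approximately on the given space, with the exact law of the benchmark.

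**Theorem 3** *Let $Y$ be finite-valued and β-mixing. If $h(T)\ge h(Y)$, the policies whose streams have exactly the law of $Y$ are dense in the set of nonanticipative copies of $Y$. If $h(T)<h(Y)$, there is no such policy.*

**Proof.** The second statement holds because $h(X)\le h(T)$ for every $S$-valued policy.

For the first, fix a nonanticipative copy $Z$ and $\varepsilon>0$. Lemmas 5 and 7 give a policy $X^1$, as close to $Z$ as we wish, and a nonanticipative copy $Z^1$ with $\mathbb P[Z_0^1\ne X^1]<\varepsilon/2$.

Suppose that $\mathbb P[Z_0^j\ne X^j]<2^{-j}\varepsilon$. For fixed $X^j$, this inequality defines a neighborhood of $Z^j$. Applying the two lemmas to $Z^j$, we obtain a policy $X^{j+1}$ and a nonanticipative copy $Z^{j+1}$ such that

$$\mathbb P[X^{j+1}\ne X^j]<2^{-j}\varepsilon,\qquad\mathbb P[Z_0^{j+1}\ne X^{j+1}]<2^{-j-1}\varepsilon.$$

The $X^j$ converge almost surely to a policy $X$, and $\mathbb P[Z_0^j\ne X]\to0$. Hence the stream of $X$ has the law of $Y$.

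Finally, $\mathbb P[X\ne X^1]\le\varepsilon$. Each functional $\mathbb E[g\,f(\cdot)]$ therefore differs on $X$ and $X^1$ by an amount that tends to zero with $\varepsilon$, uniformly in $X^1$. So $X$ can be placed in any neighborhood of $Z$. □

In particular, when $h(T)\ge h(Y)$, every integrable cost depending on $\omega$ and on finitely many outcomes has the same infimum over exact nonrandomized copies as over randomized nonanticipative ones.

**Theorem 4** *For a finite-valued β-mixing benchmark $Y$ the following statements are equivalent:*

*(a) $h(T)\ge h(Y)$;*

*(b) $\overline{\rm conv}\,B_{(1)}(Y)=B_{(2)}(Y)$;*

*(c) the sets $\overline{\rm conv}\,A_{(1)}(Y)$ and $B_{(2)}(Y)$ have the same elements of mean $\mathbb EY_0$.*

*Under full information, (b) reads $\overline{\rm conv}\,A_{(1)}(Y)=A_{(2)}(Y)$.*

**Proof.** The set $B_{(2)}(Y)$ is closed and convex and contains $B_{(1)}(Y)$.

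Assume (a), and let $X\ge\mathbb E[Z_0|\mathcal F]$ for a nonanticipative copy $Z$. By Theorem 3, $\mathbb E[Z_0|\mathcal F]$ is a weak limit in $\mathcal L_1$ of policies whose streams have the law of $Y$. These policies belong to $B_{(1)}(Y)$. Adding the nonnegative policy $X-\mathbb E[Z_0|\mathcal F]$ shows that $X\in\overline{\rm conv}\,B_{(1)}(Y)$, which proves (b). Statement (c) follows from (b), the inclusion $B_{(1)}(Y)\subseteq A_{(1)}(Y)$, and Lemma 2.

A copy of $Y$ independent of $\mathcal F$ shows that the constant $\mathbb EY_0$ always belongs to $B_{(2)}(Y)$. If (a) fails, Lemma 3 excludes this constant from $\overline{\rm conv}\,A_{(1)}(Y)$. Then both (b) and (c) fail. □

The mixing assumption cannot simply be omitted.

**Example 3** Let $Y$ alternate between 0 and 1 with a random phase, so that $h(Y)=0$, and let $T$ be mixing. If $X\in A_{(1)}(Y)$, then $\mathbb P[X_0<1,\,X_t<1]=0$ for every odd $t$. Mixing forces $X\ge1$ almost surely, whereas the constant $1/2$ belongs to $B_{(2)}(Y)$.

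## References

[1] M. Beiglböck and D. Lacker, Denseness of adapted processes among causal couplings, arXiv:1805.03185.

[2] R. Burton, M. Keane and J. Serafin, Residuality of dynamical morphisms, *Colloq. Math.* 84/85 (2000) 307–317.

[3] R. Burton and A. Rothstein, *Isomorphism Theorems in Ergodic Theory*, Technical Report, Oregon State University, 1977.

[4] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed., John Wiley & Sons, Hoboken, 2006.

[5] P. Cuff, Soft covering with high probability, *Proc. IEEE International Symposium on Information Theory*, 2016.

[6] D. Dentcheva and A. Ruszczyński, Convexification of stochastic ordering, *Comptes Rendus Acad. Bulgare Sci.* 57 (2004), No. 3, 5–10.

[7] D. Dentcheva and A. Ruszczyński, Stochastic dynamic optimization with discounted stochastic dominance constraints, *SIAM J. Control Optim.* 47 (2008) 2540–2556.

[8] T. Downarowicz, *Entropy in Dynamical Systems*, Cambridge University Press, Cambridge, 2011.

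[9] O. Gossner, P. Hernández and A. Neyman, Optimal use of communication resources, *Econometrica* 74 (2006) 1603–1636.

[10] O. Gossner and N. Vieille, How to play with a biased coin?, *Games Econom. Behav.* 41 (2002) 206–226.

[11] T.S. Han and M. Hoshi, Interval algorithm for random number generation, *IEEE Trans. Inform. Theory* 43 (1997) 599–611.

[12] W.B. Haskell and R. Jain, Stochastic dominance-constrained Markov decision processes, *SIAM J. Control Optim.* 51 (2013) 273–303.

[13] A. Müller and D. Stoyan, *Comparison Methods for Stochastic Models and Risks*, John Wiley & Sons, Chichester, 2002.

[14] D.S. Ornstein, *Ergodic Theory, Randomness, and Dynamical Systems*, Yale University Press, New Haven, 1974.

[15] D.S. Ornstein and B. Weiss, Unilateral codings of Bernoulli systems, *Israel J. Math.* 21 (1975) 159–166.

[16] J.G. Propp, Coding Markov chains from the past, *Israel J. Math.* 75 (1991) 289–328.

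[17] A. Quas and T. Soo, A monotone Sinai theorem, *Ann. Probab.* 44 (2016) 107–130.

[18] J.V. Ryff, Orbits of $L^1$-functions under doubly stochastic transformations, *Trans. Amer. Math. Soc.* 117 (1965) 92–100.

[19] Ya.G. Sinai, On a weak isomorphism of transformations with invariant measure, *Mat. Sbornik* 63 (1964) 23–42.

[20] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statistics* 36 (1965) 423–439.

[21] F.M.J. Willems and E.C. van der Meulen, The discrete memoryless multiple-access channel with cribbing encoders, *IEEE Trans. Inform. Theory* 31 (1985) 313–327.

[22] A.D. Wyner, The common information of two dependent random variables, *IEEE Trans. Inform. Theory* 21 (1975) 163–179.
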